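# Computational limits of the weighted stochastic block model: one threshold suffices

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the weighted stochastic block model (WSBM) with a growing number of classes and arbitrary within-class and between-class weight distributions. We derive a critical class size for recovery within a given running time. Above it, an algorithm that sees only one thresholded version of the network recovers every label. Below it, low-degree estimators fail even when given the exact weights. The two bounds agree up to logarithmic factors. Within the low-degree framework, one well-chosen threshold is therefore as useful as the weights themselves. For dense networks with fixed gamma weight distributions, the polynomial-time limit is $n^{1-\gamma}$ classes, where $\gamma$ is the smallest of $1/2$, the ratio of the shapes and the ratio of the rates. A threshold that does not vary with $n$ reduces this limit to $n^{1/2}$.

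**Keywords** Weighted stochastic block model · Thresholding · Growing number of classes · Exact recovery · Low-degree lower bounds

## 1 Introduction

Many networks record the intensity of each interaction, such as a travel time or a volume of trade. The stochastic block model (SBM) of Holland et al. (1983) has been extended to such data by Mariadassou et al. (2010), Aicher et al. (2015) and others.

Ng and Murphy (2021) introduced a WSBM with gamma weights and studied its estimation when the number of classes $Q$ is fixed. They were motivated by the information lost when weights are thresholded, and they asked what happens when $Q$ grows with the number of nodes $n$. These two issues turn out to be closely related.

For fixed $Q$, the role of the weights is well understood. Heimlicher et al. (2012) formulated the Kesten–Stigum threshold for labelled edges, Kunisky (2024) proved low-degree lower bounds for detection, and Xu et al. (2020) obtained optimal misclassification rates. Those rates are governed by the Hellinger distance, which one likelihood ratio threshold preserves up to a logarithmic factor (Pensia et al. 2024).

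When $Q$ grows, computation becomes the main obstacle (Chen and Xu 2016). For binary networks, Chin et al. (2025) proposed a computational threshold that departs from the Kesten–Stigum bound when $Q>\sqrt n$. Carpentier et al. (2025a, b) supported it across density regimes with matching algorithms and low-degree lower bounds.

Related work on general weights concerns a single hidden group. Brennan et al. (2019) proved hardness of detection under tail conditions on the likelihood ratio, and Chatterjee et al. (2025) asked which pairs of distributions have a computational gap. Kannan and Vempala (2016) showed that tails matter: hidden groups smaller than $\sqrt n$ can be found when their Gaussian entries have more than twice the background variance.

In this paper, we determine the low-degree limit of class recovery for every pair of weight distributions, and show that it is attained after applying one threshold to the likelihood ratio. The main result is the lower bound, Theorem 2. Lower bounds for binary networks do not imply it, because one statistic may combine rare, nearly conclusive weights with common, weakly informative ones. We show that such combinations do not move the limit. We then evaluate the limit for gamma weights.

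## 2 Model specification

This section introduces the model, the assumptions and the two quantities that we compare.

### 2.1 Generative model

Let $F$ and $G$ be distributions on a measurable space, with densities $f$ and $g$ with respect to a common measure. Let $2\le Q\le n$. All of $F$, $G$ and $Q$ may depend on $n$.

- The labels $Z_1,\dots,Z_n$ are independent and uniform on $\{1,\dots,Q\}$.
- Given the labels, the weights $Y_{ij}$, $i<j$, are independent, with distribution $F$ if $Z_i=Z_j$ and $G$ otherwise.

Directed networks are included by treating $(Y_{ij},Y_{ji})$ as one observation. We write $m=n/Q$ for the expected class size and $L=\lceil\log_2 n\rceil$. Running times count arithmetic operations.

### 2.2 Assumptions

Theorems 1 and 2 place no restriction on $F$ and $G$. The assumptions below are used only in Sect. 5, for the directed model of Ng and Murphy (2021). In that model, an edge from class $k$ to class $l$ is present with probability $\pi_{kl}$. It then has a gamma weight with shape $\alpha_{kl}$ and rate $\beta_{kl}$. Absent edges have weight zero.

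**Assumption 1** The parameters equal $(c_{\rm in}\rho,\alpha_{\rm in},\beta_{\rm in})$ within classes and $(c_{\rm out}\rho,\alpha_{\rm out},\beta_{\rm out})$ between classes, where $\rho=n^{\delta-1}$. The numbers $\delta\in(0,1]$, $c_{\rm in},c_{\rm out}\in(0,1)$ and the pairs $(\alpha_{\rm in},\beta_{\rm in})\ne(\alpha_{\rm out},\beta_{\rm out})$ are fixed.

**Assumption 2** The $\pi_{kl}$ are bounded away from zero, and the $\alpha_{kl},\beta_{kl}$ lie in a fixed compact subset of $(0,\infty)$.

(A1) gives degrees of order $n^\delta$. (A2) allows each pair of classes to have its own parameters.

### 2.3 Critical class size

For an event $A$, put
$$p=F(A),\quad q=G(A),\quad \lambda=p-q,\quad a=p/\lambda^2,\quad b=q/\lambda^2 .$$
For $D\ge1$, define
$$\Psi_D(A)=\min_{\substack{d\in\mathbb N,\ r\ge1\\ dr\le D}}\ d\left[\Big(1+\frac ad\Big)^r+Q\Big(\frac bd\Big)^r\right],\tag{1}$$
where $r$ is real and $\Psi_D(A)=\infty$ if $\lambda=0$. A *threshold set* is a set $\{f>tg\}$ or $\{f<tg\}$ with $t>0$. The *critical class size* is
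$$m_D=\inf\{\Psi_D(A):A\text{ is a threshold set}\}.$$
It is nonincreasing in $D$.

### 2.4 Low-degree estimators

An estimator has *order $D$* if it has the form $\sum_{|S|\le D}T_S$, where $T_S$ is any square-integrable function of the weights among the nodes in $S$. This class is a proxy for running time $n^{O(D)}$ (Hopkins 2018; Schramm and Wein 2022). It contains every polynomial of degree $D/2$ in arbitrary bounded transformations of the individual weights.

Let $\Delta=\mathbf 1\{Z_1=Z_2\}$, and let $\mathrm{Corr}_D$ be the supremum of the correlation between $\Delta$ and an estimator of order $D$. The smallest mean squared error in this class is $(1-\mathrm{Corr}_D^2)\operatorname{Var}\Delta$. Thus $\mathrm{Corr}_D\to0$ means that no such estimator asymptotically improves on a constant.

## 3 Asymptotic recovery of class labels

We first show what one binary network can achieve.

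**Theorem 1** *Let $A$ be an event with $m\ge(\log n)^6\,\Psi_D(A)$. Given $p$, $q$, $Q$ and the binary network $\mathbf 1\{Y_{ij}\in A\}$, all labels can be recovered, up to permutation, in time $O(n^{D+2})$ with probability $1-o(1)$.*

For $d=r=1$, expression (1) is $1+(p+Qq)/\lambda^2$, which is the Kesten–Stigum scale. For $d=1$ and bounded $r$, it gives the conditions of Carpentier et al. (2025b) up to logarithmic factors.

The algorithm guesses $\lfloor r\rfloor$ groups of $d$ nodes from one class and propagates scores from them. Both the use of guessed groups and the even spacing of the edges to them come from the caterpillar algorithm of Bhaskara et al. (2010). Carpentier et al. (2025b) use a similar spacing.

## 4 Lower bounds for weighted networks

The following result shows that access to the exact weights does not lower the critical class size.

**Theorem 2** *Let $F$ and $G$ be arbitrary, and let $2\le D\le Q$. Then $\mathrm{Corr}_D^2=o(1/m)$ under either of the following conditions.*

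*(a) For a fixed $\varepsilon\in(0,1]$,*
$$D\le\frac{\varepsilon\log n}{20\log\log n}\qquad\text{and}\qquad m\le n^{-\varepsilon}\,m_{16D/\varepsilon}.$$

*(b) $D\le m$ and $m\le(\log n)^{-5}\,m_{D(\log n)^6}$.*

Part (a) concerns polynomial time. Suppose that $Q\to\infty$. If $m\ge n^{\varepsilon}m_D$ for some fixed $D$, one threshold gives exact recovery in polynomial time. If $m\le n^{-\varepsilon}m_D$ for every fixed $D$, all estimators of bounded order fail on the weighted network.

Part (b) covers longer running times. It matches Theorem 1 up to logarithmic factors in both $m$ and $D$.

Following Sohn and Wein (2025), we bound the correlation by constructing a dual function of the weights and the latent labels. The new ingredient is an explicit solution of the dual equations, given by Lemma 3. It chooses a label pattern for each subgraph according to how informative its edges are. No moment of $f/g$ needs to be finite.

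## 5 Gamma weights

Under (A1), define
$$\gamma=\min\left\{\frac12,\ \frac{\alpha_{\rm in}}{\alpha_{\rm out}},\ \frac{\beta_{\rm in}}{\beta_{\rm out}}\right\}.$$

**Theorem 3** *Assume (A1). Let $Q=\lfloor n^\chi\rfloor$ with $\chi\in(0,1)$ fixed, and let $D=o(\log n/\log\log n)$.*

*(a) If $\chi<\delta(1-\gamma)$, all labels can be recovered in time $O(n^3)$ with probability $1-o(1)$.*

*(b) If $\chi>\delta(1-\gamma)$, then $\mathrm{Corr}_D\to0$.*

*(c) Suppose that only $\mathbf 1\{Y_{ij}>t\}$ is observed, for a fixed $t\ge0$ at which the within-class and between-class probabilities differ. Without a time limit, all labels can be recovered with probability $1-o(1)$ whenever $\chi<\delta$. However, $\mathrm{Corr}_D\to0$ whenever $\chi>\delta/2$.*

For example, consider a dense network with exponential weights whose within-class mean is four times the between-class mean. Any $\chi<3/4$ is tractable, but after a fixed threshold the limit is $\chi=1/2$. The thresholded network still determines the classes for every $\chi<1$, so the loss is computational.

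When $\delta=1$ and $\gamma<1/2$, the optimal exponent can be attained without knowing $Q$ or the parameter values. Let $J=\lceil e^{\sqrt{\log n}}\rceil$, and let $B_i$ contain the $J$ out-neighbours of $i$ with the smallest weights. For $j\neq i$, put
$$N_{ij}=\#\{h\in B_i\setminus\{j\}:0<Y_{jh}\le1/\log n\}.$$
Assign $j$ to the class of $i$ if $N_{ij}\ge\frac12\max_{j'\ne i}N_{ij'}$.

**Proposition 1** *Assume (A2), and fix $\gamma_0\in(0,1)$ and $\varepsilon>0$. Consider any labelling in which every class has at least $n^{\gamma_0+\varepsilon}$ nodes. If $\alpha_{kk}\le\gamma_0\min(\alpha_{kl},\alpha_{lk})$ for all $k\ne l$, this rule recovers all classes in time $n^{2+o(1)}$ with probability $1-o(1)$.*

*If the condition holds for the rates instead, the same is true when $B_i$ uses the largest weights and $N_{ij}$ counts the events $Y_{jh}>\log\log n$.*

## 6 Discussion

In the WSBM with equal class proportions and two weight distributions, the low-degree limit of recovery is that of the best thresholded network. For gamma weights with $\gamma<1/2$, the useful threshold moves into a tail of the weight distribution as $Q$ grows.

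The results have limitations. Theorem 2 concerns low-degree estimators. It is evidence about general algorithms rather than a proof, and low-degree predictions can fail in other problems (Buhai et al. 2025). The condition $D\le Q$ leaves the longest running times untreated when $Q<\sqrt n$. Finally, we do not have a formula for the critical size when every pair of classes has its own distribution.

## Auxiliary results

In Lemmas 1–3, a *graph* is a set of edges on $\{1,\dots,n\}$, each carrying a nonnegative *strength*. We write $V(H)$ for the set of endpoints of edges of $H$, and $H[C]$ for the edges with both endpoints in $C$.

**Definition 1** A nonempty set $C$ of vertices is *cohesive* in $H$ if every partition of $C$ into $t$ pieces cuts edges of $H[C]$ of total strength at least $t-1$. A partition of $\{1,\dots,n\}$ is *sparse* for $H$ if the edges running between any $t\ge2$ of its parts have total strength less than $t-1$.

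The next lemma describes a principal partition in the sense of Narayanan (1991).

**Lemma 1** *A cohesive set lies within one part of any sparse partition. There is exactly one sparse partition $\mathcal P(H)$ whose parts are cohesive. If $B\subseteq H$, then $\mathcal P(B)$ refines $\mathcal P(H)$.*

*Proof* If a cohesive set met $t\ge2$ parts of a sparse partition, the two definitions would contradict each other. This proves the first claim and uniqueness.

For existence, minimize the strength of the cut edges minus the number of parts, and take a minimizer with the fewest parts. Splitting a part cannot lower the objective, so the parts are cohesive. Merging parts must strictly raise it, so the partition is sparse.

The last claim holds because sets cohesive in $B$ are cohesive in $H$. □

For a nonempty vertex set $T$, put
$$\sigma(B,T)=\sum_{B'\subseteq B}(-1)^{|B\setminus B'|}\,\mathbf 1\{T\text{ lies in one part of }\mathcal P(B')\}.$$
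Then $|\sigma(B,T)|\le2^{|B|}$, and Möbius inversion gives
$$\sum_{B\subseteq H}\sigma(B,T)=\mathbf 1\{T\text{ lies in one part of }\mathcal P(H)\}.\tag{2}$$

**Lemma 2** *If $\sigma(B,T)\ne0$, then every edge of $B$ has positive strength, and $V(B)\cup T$ is cohesive in $B$.*

*Proof* The indicator equals one exactly when $T$ is contained in a set cohesive in $B'$. The alternating sum vanishes if some edge of $B$ never affects the indicator. This excludes edges of strength zero.

Some indicator is nonzero, so $T$ lies in a part $C$ of $\mathcal P(B)$. Any set that contains $T$ and is cohesive in some $B'\subseteq B$ lies in $C$. Edges outside $B[C]$ therefore never affect the indicator, so $B=B[C]$. Cohesive sets are connected, and hence $C=V(B)\cup T$. □

Suppose that vertices 1 and 2 are connected in $H$, and contract each part of $\mathcal P(H)$ to a point. The *core* of $H$ consists of the edges that lie on a simple path from the part of 1 to the part of 2 in the resulting multigraph. It is empty if these two parts coincide.

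The *terminals* are 1, 2 and the endpoints of core edges. Let $C_1,\dots,C_s$ be the parts that contain terminals, and let $T_i$ be the set of terminals in $C_i$. Define
$$\omega(H)=\prod_{i=1}^s\sigma(H[C_i],T_i)\quad\text{if }H=\operatorname{core}(H)\cup\bigcup_iH[C_i].$$
Set $\omega(H)=0$ otherwise, and also when 1 and 2 are not connected.

We have $|\omega(H)|\le2^{|H|}$. If $\omega(H)\ne0$, then $H$ is connected with vertex set $\bigcup_iC_i$. Its edges inside parts have positive strength by Lemma 2. Its edges between parts have strength less than one by sparsity.

Call $B\subseteq H$ *admissible* if $\omega(B)\ne0$ and no path in $H\setminus B$ joins two vertices of $V(B)$ that lie in different parts of $\mathcal P(B)$.

**Lemma 3** *For every graph $H$,*
$$\sum_{B\subseteq H\ \text{admissible}}\omega(B)=\mathbf 1\{1\text{ and }2\text{ are connected in }H\}.$$

*Proof* We may assume that 1 and 2 are connected. Let $C_i$ and $T_i$ be as above. We show that the admissible graphs are exactly
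$$B=\operatorname{core}(H)\cup\bigcup_iB_i,\qquad B_i\subseteq H[C_i],\quad\sigma(B_i,T_i)\ne0,\tag{3}$$
and that $\omega(B)=\prod_i\sigma(B_i,T_i)$ for these graphs. Each $C_i$ is cohesive, so the lemma then follows by applying (2) to each $H[C_i]$.

Suppose that $B$ has the form (3). By Lemma 2, the sets $V(B_i)\cup T_i$ are cohesive in $B$. Together with the remaining singletons they form a partition that is sparse for $B$, because $\mathcal P(H)$ is sparse for $H$. This partition is therefore $\mathcal P(B)$. Hence $B$ and $H$ have the same core, and $\omega(B)$ is the stated product.

Admissibility is immediate if $s=1$. Otherwise, add an artificial edge between the parts of 1 and 2 in the contraction of $H$. This edge and the core form a biconnected component. Such a component contains every simple path between two of its vertices. Every path in $H$ between two different sets $C_i$ therefore uses a core edge, so $B$ is admissible.

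Conversely, let $B$ be admissible, and let $S_1,\dots,S_k$ be the parts of $\mathcal P(B)$ that cover $V(B)$. Enlarge $S_i$ to $\widetilde S_i$ by adding all vertices reachable from it in $H\setminus B$. The enlarged sets are disjoint. Together with the set of remaining vertices, they form a partition whose cut edges in $H$ are exactly $\operatorname{core}(B)$. This partition is sparse for $H$.

By Lemma 1, there are parts $C_i'$ of $\mathcal P(H)$ with $S_i\subseteq C_i'\subseteq\widetilde S_i$. Every edge leaving $\widetilde S_i$ starts in $C_i'$. In the contraction of $H$, a simple path between the parts of 1 and 2 can thus visit only $C_1',\dots,C_k'$. It follows that $\operatorname{core}(H)=\operatorname{core}(B)$, that the $C_i'$ are the $C_i$, and that $B$ has the form (3). □

The last lemma slices the likelihood ratio dyadically and assigns a strength to each slice. For a signed measure $\mu$, write $\|\mu\|_F^2=\int(d\mu/dF)^2\,dF$, with value $\infty$ if $\mu$ is not absolutely continuous with respect to $F$. Define $\|\mu\|_G$ similarly.

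**Lemma 4** *Let $d\in\mathbb N$, $1\le R\le L$ and $M\ge3^{\max(1,R/d)}$ satisfy $8dM\le\min(m_{4dR},n^2)$. Put*
$$\kappa=Q^{1/R},\qquad\theta=Q/M,\qquad K_0=30L^2\kappa^2.$$
*Then $F-G$ is a sum of at most $L+1$ signed measures $\mu_j$ of total mass zero, and there are numbers $w_j\ge0$ such that*
$$d\|\mu_j\|_F^2\le K_0M^{-w_j}\ \text{ if }w_j>0,\qquad d\|\mu_j\|_G^2\le K_0\theta_j\ \text{ if }w_j<1.$$
*Here $\theta_j=\theta$ if $\theta\le1$, and $\theta_j=\theta^{w_j}$ otherwise.*

*Proof* Use $4d$ in place of $d$ in (1). For every threshold set with $\lambda\ne0$ and every $r\in[1,R]$,
$$\max\Big\{\Big(1+\frac a{4d}\Big)^r,\ Q\Big(\frac b{4d}\Big)^r\Big\}\ge M.\tag{4}$$

*The decomposition.* Let $\eta=\int\min(f,g)$. If $\eta<1/2$, the set $\{f>g\}$ has $a\le4$ and $b\le4\eta$. Since $(1+1/d)^R<M$, inequality (4) gives $Q\eta^R\ge1$. Thus $\eta\ge1/(2\kappa)$ in all cases. The distribution $\nu$ with density $\min(f,g)/\eta$ satisfies $\|\nu\|_F^2,\|\nu\|_G^2\le2\kappa$.

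Let $A_0=\{f\le2g\}$ and $A_L=\{f>2^Lg\}$. For $1\le j<L$, let $A_j=\{2^jg<f\le2^{j+1}g\}$. Discard slices that are null under $F+G$, and put
$$\mu_j=(F-G)|_{A_j}-(F-G)(A_j)\,\nu .$$
These measures have mass zero and sum to $F-G$.

*The slices $j\ge1$.* Apply (4) to $\{f>2^jg\}$, and let $p$ be its probability under $F$. This set has $a\le4/p$ and $b\le4/(2^jp)$. Define $w_j>0$ by $M^{w_j}=1+1/(dp)$. Then
$$\max\{M^{rw_j},\ Q(2^jdp)^{-r}\}\ge M\qquad(1\le r\le R).\tag{5}$$
If $dp>R$, the first term at $r=R$ is less than $e<M$, which forces $dp\le\kappa$. Hence $dp\le R\kappa$ always, and
$$d\|\mu_j\|_F^2\le d(2p+4\kappa p^2)\le6\kappa\,dp=6\kappa(1+dp)M^{-w_j}\le12R\kappa^2M^{-w_j}.$$

For $j=L$, taking $r=1$ in (5) gives $w_L\ge1$, since $2^L\ge Q$. Suppose now that $w_j<1$, so that $j<L$. Then (5) gives $2^jdp\le\theta^{1/r}$ for all $r\in[1,R]$ with $r<1/w_j$. Take $r=1$ if $\theta\le1$, and let $r$ approach $\min(R,1/w_j)$ otherwise. In both cases $2^jdp\le\kappa\theta_j$. Therefore
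$$d\|\mu_j\|_G^2\le d(2^{j+2}p+4\kappa p^2)\le8\kappa^2\theta_j .$$

*The slice $j=0$.* Set $w_0=0$, so that $\theta_0=\min(\theta,1)$. Let $I=\int_{A_0}(f-g)^2/g$. For $t=2^{-1},\dots,2^{-L}$, let $A$ be $\{f>(1+t)g\}$ or $\{f<(1-t)g\}$, and put $z=t|\lambda|$. The part of $A$ on which $|f/g-1|\le2t$ contributes at most $2z$ to $I$.

Suppose that $z>0$. Since $|\lambda|\ge tq$, we have $b\le1/z$ and $a\le2/z$. Taking $r=1$ in (4) gives $dz\le\theta$. Taking $r=R$ gives $dz\le R\kappa$, as above. Thus $dz\le R\kappa\theta_0$.

The rest of $A_0$ contributes at most $n^{-2}\le\theta_0/d$ to $I$. Hence $dI\le5LR\kappa\theta_0$. By the Cauchy–Schwarz inequality, $(F-G)(A_0)^2\le I$. It follows that $d\|\mu_0\|_G^2\le6\kappa\,dI\le K_0\theta_0$. □

## Proofs

Throughout, $n$ is sufficiently large, and $c,C$ denote positive constants.

### Proof of Theorem 1

*Parameters.* Let $(d,r)$ attain (1). We may assume that $r\le4L$. Indeed, if $r>4L$, then $(b/d)^r\le n$ gives $b/d\le2$. Replacing $(d,r)$ by $(4d,L)$ then respects $dr\le D$ and increases (1) by a factor of at most 8.

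Put $\bar r=(\lfloor rL\rfloor+1)/L>1$. Both $1+a/d$ and $b/d$ are at most $n$, so replacing $r$ by $\bar r$ at most doubles (1).

Reserve three disjoint node sets $P,U,W$ of size $\lfloor n/4\rfloor$. From the remaining nodes form $L^2$ disjoint *layers* of size $n'=\lfloor n/(4L^2)\rfloor$. Put $m'=n'/Q$ and $N=(\log n)^3$, and define $x,y$ by
$$m'=Ndx^{\bar r}=NdQy^{\bar r}.$$
The hypothesis gives
$$1+a/d\le x,\qquad b/d\le y,\qquad y\le x\le Qy,\qquad a,b\le m/N.\tag{6}$$

Since $m\ge(\log n)^6$, Chernoff bounds show that the following holds with probability $1-o(1)$. Every class has $(1\pm1/L)m'$ nodes in each layer, and $(1\pm0.01)m/4$ nodes in each of $P,U,W$. We condition on such labels.

The variables
$$\xi_{ij}=(\mathbf 1\{Y_{ij}\in A\}-q)/\lambda$$
are independent and have mean $\mathbf 1\{Z_i=Z_j\}$. Their variance is at most $a$ within classes and at most $b$ between classes.

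*Candidate classes.* Enumerate all tuples of $d\lfloor r\rfloor\le D$ distinct *seeds* in $P$. Divide each tuple into $\lfloor r\rfloor$ groups of size $d$. Let $\zeta_h(i)$ be the average of $\xi_{ij}$ over the seeds $j$ in group $h$. Define
$$\delta_t=\lceil t\bar r\rceil-t\bar r,\qquad h_t=\lceil(t+1)\bar r\rceil-\lceil t\bar r\rceil-1 .$$
Then $0\le\delta_t<1$ and $\delta_0=\delta_L=0$. Also $0\le h_t\le\lfloor r\rfloor$, $h_0\ge1$, and
$$\delta_t+h_t=\delta_{t+1}+\bar r-1.\tag{7}$$

Take $L$ layers $V_0,\dots,V_{L-1}$ and put $V_L=U$. Starting from $u_0=1$ on $V_0$, compute, for $j\in V_t$ and $i\in V_{t+1}$,
$$v_t(j)=u_t(j)\prod_{h=1}^{h_t}\zeta_h(j),\qquad u_{t+1}(i)=\frac1{m'}\sum_{j\in V_t}\xi_{ij}v_t(j).$$
Perform $L$ such runs on disjoint collections of layers. The *candidate* of the seed tuple is the set of $i\in U$ with $u_L(i)>1/6$ in more than half of the runs.

*Moment bounds.* Fix a class $k$ and a seed tuple from that class, chosen as a function of the labels. Such a tuple exists because $dr\le4Ld=o(m)$. Then $E\zeta_h(i)=\mathbf 1\{Z_i=k\}$. The second moment of $\zeta_h(i)$ is at most $x$ in class $k$ and at most $y$ outside it.

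We prove by induction that
$$Eu_t(i)^2\le\begin{cases}10x^{\delta_t},&Z_i=k,\\ 10y^{\delta_t},&Z_i\ne k.\end{cases}\tag{8}$$
This is clear for $t=0$. Assume it up to $t$, and write $\delta'=\delta_{t+1}$. The factors of $v_t(j)$ use disjoint edges, so (7) gives
$$\frac{Ev_t(j)^2}{m'}\le\begin{cases}10x^{\delta'-1}/(Nd),&Z_j=k,\\ 10y^{\delta'-1}/(NdQ),&Z_j\ne k.\end{cases}\tag{9}$$

Let $S_t(l)=\frac1{m'}\sum_{j\in V_t,\,Z_j=l}v_t(j)$. Given $v_t$, the mean of $u_{t+1}(i)$ is $S_t(Z_i)$. By (6) and (9), its expected conditional variance is at most
$$\begin{aligned}(20x^{\delta'}+10y^{\delta'})/N&\le30x^{\delta'}/N&&\text{if }Z_i=k,\\ \big(20yx^{\delta'-1}+20(x/Q)y^{\delta'-1}+10y^{\delta'}\big)/N&\le50y^{\delta'}/N&&\text{if }Z_i\ne k.\end{aligned}\tag{10}$$
The three terms in the second line come from class $k$, class $Z_i$ and the other classes.

It remains to control $S_t$. Given the earlier steps, the variables $v_t(j)$ are independent. With $S_{-1}=1$, we therefore have
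$$S_t(l)=\vartheta_{t,l}\,\mathbf 1\{l=k\text{ or }h_t=0\}\,S_{t-1}(l)+\epsilon_{t,l}.$$
Here $\vartheta_{t,l}\in[1-1/L,1+1/L]$ is determined by the labels, and $\epsilon_{t,l}$ is conditionally centred.

By (9), $E\epsilon_{t,k}^2\le20/N$. Hence
$$1/3\le ES_t(k)\le e,\qquad\operatorname{Var}S_t(k)=O(L/N).$$

For $l\ne k$, (9) and $Qy\ge1$ give $E\epsilon_{t,l}^2\le20\min(1,y)^{\delta_{t+1}}/N$. The recursion for $S_t(l)$ restarts whenever $h_t\ge1$, and in particular at $t=0$. When $h_t=0$, (7) gives $\delta_{t+1}<\delta_t$. Summing the errors since the last restart yields
$$ES_t(l)^2=O(L/N)\min(1,y)^{\delta'}.$$
Since $L/N\to0$ and $e^2<10$, these bounds and (10) prove (8) at $t+1$.

At the last step $\delta_L=0$. Thus $u_L(i)$ has mean at least $1/3$ and variance $o(1)$ if $Z_i=k$. Otherwise its second moment is $o(1)$. Each run therefore misclassifies $i$ with probability $o(1)$.

The runs are independent, so the majority errs with probability $o(n^{-2})$. With probability $1-o(1)$, the restriction of every class to $U$ is therefore a candidate.

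*Selection and completion.* The range of $\xi_{ij}$ has length $1/|\lambda|\le a+b$. By (6) and Bernstein's inequality, an average of $s$ distinct variables $\xi_{ij}$ deviates from its mean by more than $0.01$ with probability at most
$$2\exp(-csN/m).\tag{11}$$

Accept a candidate if its size is $(1\pm0.01)m/4$ and the average of $\xi$ over its pairs is at least $0.99$. There are at most $n^m$ subsets of $U$ with such sizes, and (11) is at most $2e^{-cmN}$ for each. With probability $1-o(1)$, every true class in $U$ is therefore accepted, and at least 98% of the pairs in every accepted set are within-class pairs. Every accepted set then has at least 98% of its nodes in one class.

Two accepted sets share more than $m/8$ nodes exactly when they have the same majority class. We can thus retain one accepted set for each class.

Assign each node of $W$ to the retained set over which its average of $\xi$ is largest. The edges between $U$ and $W$ have not been used, so (11) shows that all these assignments are correct with probability $1-o(1)$. Assign all other nodes in the same way, using the recovered classes in $W$. Here (11) is applied to the true classes in $W$.

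There are at most $n^D$ seed tuples, and each requires $O(n^2)$ operations. □

### Proof of Theorem 2

We first prove a bound for finite $n$.

**Proposition 2** *Under the conditions of Lemma 4, let $2\le D\le Q$, and put*
$$K=480L^4Q^{2/R},\qquad\tau=e^2\,\frac{mK}{dM}\Big(1+\frac Kd\Big)^{D/2}.$$
*If $\tau\le1/2$, then $\mathrm{Corr}_D^2\le2e^2\tau/m$.*

*Proof* We construct a square-integrable function $\Phi$ of the labels and weights such that
$$E[\Phi T]=E[(\Delta-1/Q)T]\tag{12}$$
for every estimator $T$ of order $D$. Applying the Cauchy–Schwarz inequality with $T-ET$ then gives $\mathrm{Corr}_D^2\le E\Phi^2/\operatorname{Var}\Delta$.

*Construction.* A *typed graph* assigns to each of its edges an index $j$ from Lemma 4, and hence a strength $w_j$. Let $B$ be a typed graph with $\omega(B)\ne0$ and $v=|V(B)|\le D$. Suppose that $\mathcal P(B)$ divides $V(B)$ into $s$ parts.

Let $\mathcal E_B$ be the event that two nodes of $V(B)$ have the same label exactly when they lie in the same part. Since $s\le Q$,
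$$P(\mathcal E_B)=Q^{-v}\,Q(Q-1)\cdots(Q-s+1)\ge e^{-s}Q^{s-v}.\tag{13}$$

For an edge $il$ of type $j$, put $h_{il}=d\mu_j/dF$ if the edge is inside a part, and $h_{il}=d\mu_j/dG$ otherwise. In the first case $w_j>0$, and in the second $w_j<1$. Lemma 4 therefore shows that these densities exist and are square-integrable. Define
$$\Phi_B=(1-1/Q)\,Q^{1-v}\,\omega(B)\,\frac{\mathbf 1_{\mathcal E_B}}{P(\mathcal E_B)}\prod_{il\in B}h_{il}(Y_{il}),\qquad\Phi=\sum_B\Phi_B .$$

*Verification of (12).* By approximation, it suffices to consider bounded functions of the weights among at most $D$ nodes. Apply the Hoeffding decomposition with respect to $G$, which holds pointwise for bounded functions. We may then assume that $T$ depends only on the weights in an edge set $\Gamma$ on at most $D$ nodes, and that its integral against $G$ in any one of these coordinates is zero.

Call an edge set *monochromatic* if each of its edges joins two nodes with the same label. Let $k$ be $n$ minus the number of connected components of $\Gamma$, counting isolated nodes. Then $\Gamma$ is monochromatic with probability $Q^{-k}$. On that event the conditional mean of $T$ given the labels is $\int T\,d(F-G)^{\otimes\Gamma}$, and off that event it is zero. Hence
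$$E[(\Delta-1/Q)T]=(1-1/Q)Q^{-k}\,\mathbf 1\{1,2\text{ connected in }\Gamma\}\sum_H\int T\,d\mu^H.\tag{14}$$
Here $H$ ranges over the typings of $\Gamma$, and $\mu^H$ is the corresponding product of the measures $\mu_j$.

Each $\mu_j$ has mass zero, so $E[\Phi_BT]=0$ unless all edges of $B$ belong to $\Gamma$. In that case,
$$E[\Phi_BT]=(1-1/Q)Q^{1-v}\omega(B)\,P(\Gamma\setminus B\text{ monochromatic}\mid\mathcal E_B)\int T\,d\big(\mu^B\otimes(F-G)^{\otimes(\Gamma\setminus B)}\big).$$

The conditional probability is zero unless $B$ is admissible. If $B$ is admissible, each node outside $V(B)$ in the component of $\Gamma$ containing $B$ must take one prescribed label, and each other component must have a constant label. The probability is then $Q^{v-1-k}$.

Expanding $F-G=\sum_j\mu_j$ on $\Gamma\setminus B$ and summing over $B$ gives
$$E[\Phi T]=(1-1/Q)Q^{-k}\sum_H\Big(\sum_{B\subseteq H\text{ admissible}}\omega(B)\Big)\int T\,d\mu^H .$$
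By Lemma 3, this equals (14).

*The norm of $\Phi$.* The parts of $B$ are cohesive, so the edges inside them have total strength at least $v-s$. There are at least $s-1$ edges between parts, because $B$ is connected. Their total strength is at most $s-1$, by sparsity.

Whether $\theta\le1$ or $\theta>1$, the product of $\theta_j$ over the edges between parts is therefore at most $\theta^{s-1}$. By Lemma 4,
$$E\Big[\prod_{il\in B}h_{il}(Y_{il})^2\,\Big|\,\mathcal E_B\Big]\le(K_0/d)^{|B|}M^{s-v}\theta^{s-1}=(K_0/d)^{|B|}M^{1-v}Q^{s-1}.$$
Together with (13) and $|\omega(B)|\le2^{|B|}$, this gives
$$E\Phi_B^2\le(1-1/Q)^2\,e^v\,(QM)^{1-v}\,(4K_0/d)^{|B|}.$$

Terms with different underlying edge sets are orthogonal. Indeed, an edge that belongs to only one of them contributes a factor with mean zero given the labels. An edge set $\Gamma$ has at most $(2L)^{|\Gamma|}$ typings. By the triangle inequality, the sum over its typings satisfies the last bound with $4K_0$ replaced by $16L^2K_0=K$.

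At most $n^{v-2}/(v-2)!$ sets of $v$ nodes contain 1 and 2. On each such set, choosing first a spanning tree and then the other edges shows that
$$\sum_{\Gamma\text{ connected}}(K/d)^{|\Gamma|}\le v^{v-2}(K/d)^{v-1}(1+K/d)^{v(v-1)/2}.$$
Finally, $v^{v-2}/(v-2)!\le e^v$ and $\operatorname{Var}\Delta=(1-1/Q)/Q$. Therefore
$$\frac{E\Phi^2}{\operatorname{Var}\Delta}\le\frac{e^2}m\sum_{v\ge2}\tau^{v-1}\le\frac{2e^2\tau}m.\qquad\square$$

For part (a) of the theorem, take $d=1$, $R=4D/\varepsilon$ and $M=n^\varepsilon m/8$. Since $R=o(\log n)$, the conditions of Lemma 4 hold. The bound on $D$ gives $(960L^4)^D\le n^{\varepsilon/4}$, and $Q^{2D/R}\le n^{\varepsilon/2}$. Thus
$$\tau\le8e^2n^{-\varepsilon}(2K)^D=O(n^{-\varepsilon/4}).$$

For part (b), take $R=L$, $d=\lceil1920L^4D\rceil$ and $M=m(\log n)^5/(8d)$. Then $4dR\le D(\log n)^6$, and $M\to\infty$ because $D\le m$. The conditions of Lemma 4 again hold. Since $K\le1920L^4$, we have $(1+K/d)^{D/2}\le e^{1/2}$, and so $\tau=O(1/\log n)$. □

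### Proof of Theorem 3

(a) We use $\Psi_1(A)=1+(p+Qq)/\lambda^2$ and choose $A$ as follows.

- If $\gamma=\alpha_{\rm in}/\alpha_{\rm out}$, take $A=\{0<Y_{ij}\le Q^{-1/(\alpha_{\rm out}-\alpha_{\rm in})}\}$.
- If $\gamma=\beta_{\rm in}/\beta_{\rm out}$, take $A=\{Y_{ij}>\log Q/(\beta_{\rm out}-\beta_{\rm in})\}$.
- Otherwise $\gamma=1/2$, and we take $A=\{Y_{ij}>t\}$ for a fixed $t$ with $p\ne q$.

In the first two cases, $p=\rho Q^{-\gamma/(1-\gamma)+o(1)}$ and $q=pQ^{-1+o(1)}$. In the third, $p$, $q$ and $|\lambda|$ are of order $\rho$. In every case,
$$\Psi_1(A)\le\rho^{-1}Q^{\gamma/(1-\gamma)+o(1)}=m\,n^{\chi/(1-\gamma)-\delta+o(1)}.$$
Theorem 1 therefore applies with $D=1$.

(b) Choose $0<\gamma'<\gamma$ with $\chi>\delta(1-\gamma')$, and put $s=1/(1-\gamma')$. The ratio of the two gamma densities has a finite $s$th moment under the between-class gamma distribution, because
$$\alpha_{\rm out}+s(\alpha_{\rm in}-\alpha_{\rm out})>0,\qquad\beta_{\rm out}+s(\beta_{\rm in}-\beta_{\rm out})>0 .$$
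Consequently $\int|f/g-1|^s\,dG=O(\rho)$ for one directed edge. By independence, the same holds for the pair $(Y_{ij},Y_{ji})$. For every event $A$, Hölder's inequality gives
$$|\lambda|\le C\rho^{1-\gamma'}q^{\gamma'}.$$

Put $k=1/\gamma'-2>0$. Then $b\ge c|\lambda|^k\rho^{-(k+1)}$. If $p>q$, we also have $a\ge1/\lambda$, so $a^kb\ge c\rho^{-(k+1)}$. Taking a geometric mean with weights $k/(k+1)$ and $1/(k+1)$ yields
$$\max\{(a/d)^r,\ Q(b/d)^r\}\ge Q^{\gamma'/(1-\gamma')}\Big(\frac c{d\rho}\Big)^r .$$
If $p<q$, then $|\lambda|\le\min(q,C\rho)$. Hence $b\ge c/\rho$, and the same inequality holds.

Since $r\ge1$, $\rho\le1$ and $r\log(d/c)\le Cdr$, it follows that for every $D'\ge1$,
$$m_{D'}\ge\rho^{-1}Q^{\gamma'/(1-\gamma')}e^{-CD'}.$$
For $D'=o(\log n)$, the right side is $m\,n^{\chi/(1-\gamma')-\delta-o(1)}$. Theorem 2(a) applies with a sufficiently small $\varepsilon$.

(c) For the binary observations, the likelihood ratio is bounded. It equals $1+O(\rho)$ outside an event of probability $O(\rho)$. The proof of (b) therefore applies with any $\gamma'<1/2$.

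For recovery, take $A=\{Y_{ij}>t\}$, which has $a,b=O(1/\rho)$. Fix $0<\varepsilon<\delta-\chi$. Take $r=L$ and $d=\lceil C/\rho\rceil$, with $C$ so large that $b/d\le1/2$ and $(1+a/d)^L\le n^\varepsilon$. Then $\Psi_{dL}(A)=O(n^\varepsilon/\rho)$, and Theorem 1 applies. □

### Proof of Proposition 1

Under (A2), an edge from class $k$ to class $l$ satisfies $P(0<Y\le t)\asymp t^{\alpha_{kl}}$, uniformly for $t\le1$.

Fix a node $i$ in class $k$, and put $t=n^{-(\gamma_0+\varepsilon/2)/\alpha_{kk}}$. The expected number of classmates $h$ with $0<Y_{ih}\le t$ is at least $cn^{\varepsilon/2}$, which is much larger than $J$. The expected number of other such nodes is $O(n^{-\varepsilon/(2\gamma_0)})$. Hence, with probability $1-o(1/n)$, all but a bounded number of the nodes of $B_i$ lie in class $k$.

Given the labels, $B_i$ is independent of the edges leaving any $j\ne i$. Let $p_k\ge(\log n)^{-C}$ be the probability that a weight within class $k$ lies in $(0,1/\log n]$. For an edge from class $l\ne k$ to class $k$, that probability is $o(p_k)$ uniformly, because $\alpha_{lk}-\alpha_{kk}$ is bounded away from zero.

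Since $Jp_k/\log n\to\infty$, Chernoff bounds and a union bound give, simultaneously for all $i\ne j$,
$$N_{ij}=Jp_{Z_i}\big(\mathbf 1\{Z_i=Z_j\}+o(1)\big)$$
with probability $1-o(1)$. The rule is then correct, and it takes $O(n^2J)$ operations.

For the rates, use $P(Y>t)\asymp t^{\alpha_{kl}-1}e^{-\beta_{kl}t}$, uniformly for $t\ge1$, and take $t=(\gamma_0+\varepsilon/2)\log n/\beta_{kk}$. The two expectations above change by at most powers of $\log n$. At the level $\log\log n$, the within-class probability is again at least $(\log n)^{-C}$, and the between-class probabilities are of smaller order. The rest of the argument is unchanged. □

## References

- Aicher C, Jacobs AZ, Clauset A (2015) Learning latent block structure in weighted networks. *J Complex Netw* 3:221–248
- Bhaskara A, Charikar M, Chlamtac E, Feige U, Vijayaraghavan A (2010) Detecting high log-densities: an $O(n^{1/4})$ approximation for densest $k$-subgraph. In: *ACM Symposium on Theory of Computing*, pp 201–210
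- Brennan M, Bresler G, Huleihel W (2019) Universality of computational lower bounds for submatrix detection. In: *Conference on Learning Theory*
- Buhai R-D, Hsieh J-T, Jain A, Kothari PK (2025) The quasi-polynomial low-degree conjecture is false. arXiv:2505.17360
- Carpentier A, Giraud C, Verzelen N (2025a) Phase transition for stochastic block model with more than $\sqrt n$ communities. arXiv:2509.15822
- Carpentier A, Giraud C, Verzelen N (2025b) Phase transition for stochastic block model with more than $\sqrt n$ communities (II). arXiv:2511.21526
- Chatterjee U, Huang K, Karmakar R, Vinay Kumar BR, Lugosi G, Malhotra N, Mandal A, Tarafdar MA (2025) Detecting weighted hidden cliques. arXiv:2506.21543
- Chen Y, Xu J (2016) Statistical-computational tradeoffs in planted problems and submatrix localization with a growing number of clusters and submatrices. *J Mach Learn Res* 17(27):1–57
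- Chin B, Mossel E, Sohn Y, Wein AS (2025) Stochastic block models with many communities and the Kesten–Stigum bound. In: *Conference on Learning Theory*
- Heimlicher S, Lelarge M, Massoulié L (2012) Community detection in the labelled stochastic block model. arXiv:1209.2910
- Holland PW, Laskey KB, Leinhardt S (1983) Stochastic blockmodels: first steps. *Soc Netw* 5:109–137
- Hopkins SB (2018) Statistical inference and the sum of squares method. PhD thesis, Cornell University
- Kannan R, Vempala S (2016) Chi-squared amplification: identifying hidden hubs. arXiv:1608.03643
- Kunisky D (2024) Low coordinate degree algorithms II: categorical signals and generalized stochastic block models. arXiv:2412.21155
- Mariadassou M, Robin S, Vacher C (2010) Uncovering latent structure in valued graphs: a variational approach. *Ann Appl Stat* 4:715–742
- Narayanan H (1991) The principal lattice of partitions of a submodular function. *Linear Algebra Appl* 144:179–216
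- Ng TLJ, Murphy TB (2021) Weighted stochastic block model. *Stat Methods Appl* 30:1365–1398
- Pensia A, Jog V, Loh P-L (2024) Communication-constrained hypothesis testing: optimality, robustness, and reverse data processing inequalities. *IEEE Trans Inf Theory* 70:389–414
- Schramm T, Wein AS (2022) Computational barriers to estimation from low-degree polynomials. *Ann Stat* 50:1833–1858
- Sohn Y, Wein AS (2025) Sharp phase transitions in estimation with low-degree polynomials. In: *ACM Symposium on Theory of Computing*
- Xu M, Jog V, Loh P-L (2020) Optimal rates for community estimation in the weighted stochastic block model. *Ann Stat* 48:183–204
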